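\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cF}{{\mathscr F}}
\newcommand{\cG}{{\mathscr G}}
\newcommand{\cH}{{\mathscr H}}
\newcommand{\cK}{{\mathscr K}}
\newcommand{\cO}{{\mathscr O}}
\newcommand{\cR}{{\mathscr R}}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\vb}{\vspace{3mm}}

\title{Conditional functional central limit theorems and forecasting\\ thresholds for Markov-modulated infinite-server systems}
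\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper is about forecasting a Markov-modulated infinite-server queue from its own past. Each job has a phase-type service time whose law depends on the background state at arrival. The arrival rates are of order $N$ and the background transition rates of order $N^\alpha$. The number of jobs is known to obey a functional central limit theorem, with one change of regime, at $\alpha=1$. We determine the limit of the conditional law of the system given the observed history of the number of jobs. In general it differs from the conditional law of the Gaussian limit given its own history, because a further Brownian motion becomes observable. We identify this Brownian motion and find that it can change at $\alpha=\frac13,\frac15,\frac17,\ldots$. For $\alpha<1$ we exclude the finitely many threshold values of the given model and impose a connectivity condition, which holds, for instance, if the arrival rates are distinct or all transition rates are positive. The limits of optimal forecast errors, staffing costs and stopping values follow. Examples show that the forecast error can jump by an arbitrarily large factor at $\alpha=\frac13$, and that the usual Gaussian approximation can overstate it by an arbitrarily large factor.
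\end{abstract}

\section{Introduction}

This paper considers an infinite-server queue governed by a finite irreducible continuous-time Markov chain $J$, the {\it background process}. Two variants are common.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, $J$ sets the arrival rate and the current speed of all servers.
\item[$\circ$] In Model {\sc ii}, $J$ sets the arrival rate and the law from which an arriving job draws its service time.
\end{itemize}
Early work \cite{DA,OP} produced transforms and moments. Attention then moved to the scaling in which the arrival rates are multiplied by $N$ and the transition rates of $J$ by $N^\alpha$. A functional central limit theorem ({\sc fclt}) was obtained for a common service rate in \cite{And}, for both models by Blom, De Turck and Mandjes \cite{BDM}, and for networks in \cite{Jan}. The centered and normalized number of jobs converges to a Gaussian process $\tilde M$, driven by Poisson noise if $\alpha>1$ and by the background process if $\alpha<1$. The limit is the same for all $\alpha<1$.

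A main reason for wanting a limit at the process level is to look ahead. Dynamic staffing, for example, rests on the law of the future load given what has been seen so far \cite{Wh}. The natural recipe is to condition $\tilde M$ on its own past, but weak convergence does not justify this. For Model {\sc i}, whose limit is Markov, the recipe is correct (Remark \ref{remI}). For Model {\sc ii} it is in general wrong. Our main contribution is the correct limit for Model {\sc ii}, with phase-type service times and an initially empty system.

\vb

The result is that $\tilde M$ has to be conditioned on its own past and on that of an additional Brownian motion $\bs U^{\rm o}$ (Theorems \ref{thmfast} and \ref{thmslow}). To describe $\bs U^{\rm o}$, let $a_i(s)$ be the arrival rate, in state $i$, of jobs that need more than $s$ units of service. Let $r_{ij}$ be the order of the zero of $a_i-a_j$ at $s=0$. For $\alpha<1$, put $i$ and $j$ in the same class if $(2r_{ij}+1)\alpha>1$. Then $\bs U^{\rm o}$ is the diffusion limit of the best estimate of the input given the path of the class of $J$. Table \ref{tab} lists the regimes. For $\alpha<1$ we assume that $\alpha$ is none of the values $1/(2r_{ij}+1)$, and that $J$ can move between the states of a class without leaving the class. The excluded cases are not settled here.

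\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Regime & Noise in the {\sc fclt} & $\bs U^{\rm o}$ estimates the input from\\ \hline
$\alpha>1$ & Poisson & the arrival epochs (linearly)\\
$\alpha=1$ & both & the arrival epochs (by a nonlinear filter)\\
$1/3<\alpha<1$ & background & the path of $a_J(0)$\\
$1/5<\alpha<1/3$ & background & the path of $(a_J(0),a'_J(0))$\\
$1/(2r+3)<\alpha<1/(2r+1)$ & background & the path of $(a_J(0),\ldots,a^{(r)}_J(0))$\\ \hline
\end{tabular}
\caption{\label{tab}The regimes of the {\sc fclt} and of its conditional version.}
\end{table}

Each of these thresholds occurs. Take at least three background states, a constant arrival rate, and Erlang service times with $r$ phases and distinct rates. Then the limiting forecast error jumps at $\alpha=1/(2r+1)$, for all lead times outside a discrete set (Theorem \ref{thmjump}). In particular, the exponential model of \cite{BDM} can have a transition at $\alpha=1/3$. The reason is that a sojourn of length $\tau$ in another state changes the departure rate by an amount of order $N\tau^r$ while it lasts. This stands out from the Poisson noise if $N\tau^{2r+1}\gg1$, and $\tau$ is of order $N^{-\alpha}$. The harder half of the proof is to show that many sojourns, each too short to be seen, together reveal nothing relevant beyond what $\tilde M$ does.

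\vb

Related work is of three kinds. (i)~Convergence of conditional laws goes back to Aldous \cite{Al}; see \cite{BBPSZ,CMS} for the general theory. (ii)~Goggin \cite{Go} gave a change-of-measure criterion for such convergence, which we use. It is known that filters based on a diffusion approximation can be suboptimal \cite{LZ}, and filters under averaging are studied in e.g.\ \cite{BNP}. (iii)~Closest in spirit is the finding that the linear noise approximation of a reaction network loses information carried by the individual reaction events \cite{HS,Moor}. This is the mechanism at work for $\alpha>1$. We know of no earlier conditional limit theorem for the modulated queue, nor of earlier occurrences of the thresholds below $1$ in this setting. The scale $N^{-1/(2r+1)}$ itself is familiar from change-point estimation \cite{Ra}. Our proof borrows integration by parts with respect to jump times \cite{CP}, the splitting off of smooth components \cite{BC}, and the convergence of score functions in the central limit theorem \cite{JB}.

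Section 2 sets up the notation. Section 3 constructs $\bs U^{\rm o}$, and Section 4 introduces a change of measure. The conditional {\sc fclt}\,s are derived in Sections 5 and 6. Section 7 treats forecast errors and examples. Three technical steps are in the appendices.

\section{Notation, preliminaries}

The chain $J$ is stationary and irreducible on $\{1,\ldots,d\}$, with generator $Q=(q_{ij})$ and invariant law $\bs\pi$. Put $q_i:=-q_{ii}$ and $Z_i(t):=1\{J(t)=i\}$. With the deviation matrix $D:=\int_0^\infty(e^{Qt}-\bs1\bs\pi\tr)\dd t$, let $\Sigma:={\rm diag}\{\bs\pi\}D+D\tr{\rm diag}\{\bs\pi\}$. The kernel of $\Sigma$ is spanned by $\bs1$.

There are $m$ service phases. In state $i$, jobs that start in phase $k$ arrive at rate $\lambda_{ki}$. We write $\Lambda:=(\lambda_{ki})$, $\bs\lambda:=\Lambda\tr\bs1$ and $\lambda_\infty:=\bs\pi\tr\bs\lambda>0$. A job moves from phase $k$ to phase $l\ne k$ at rate $\mu_{kl}$, where $l=0$ means departure. Let $\cM$ be the $m\times m$ matrix with $\cM_{kk}:=\sum_l\mu_{kl}$ and $\cM_{lk}:=-\mu_{kl}$, and let $\bs\mu:=(\mu_{10},\ldots,\mu_{m0})\tr$. We assume that every phase can be reached and that all jobs eventually leave. Model {\sc ii} of \cite{BDM} is the case of $m=d$ and diagonal $\Lambda$ and $\cM$.

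In the $N$-th system $\Lambda$ is replaced by $N\Lambda$ and $Q$ by $\nu Q$, where $\nu:=N^\alpha$ and $\alpha>0$. We often suppress $N$. Let $A_k$ count the arrivals into phase $k$ and $Y_{kl}$ the moves from $k$ to $l$, and put $A:=\sum_kA_k$ and $Y:=\sum_kY_{k0}$. The system starts empty. With unit vectors $\bs e_k$ and $\bs e_0:=\bs0$, the phase counts and the number of jobs are
\[\bs X=\bs A+\sum_{k,l}(\bs e_l-\bs e_k)Y_{kl},\qquad M=\bs1\tr\bs X=A-Y.\]
Only $M$ is observed. Its history is $\cF^N_t:=\sigma(A(s),Y(s):s\le t)$. Given $J$, the count $X_k(t)$ is Poisson with mean $Nx_k(t)$, where
\[\bs x(t):=\int_0^te^{-\cM(t-s)}\Lambda\bs Z(s)\dd s,\qquad\bs\varrho(t):=\E\,\bs x(t).\]
We work on an arbitrary finite horizon $[0,T]$. Constants $C,c>0$ do not depend on $N$.

Three standard bounds are used throughout. Split time into consecutive blocks of length at least $1/\nu$ (the last may be shorter). Let $\xi_j$ depend only on $J$, the arrivals and independent randomization in block $j$. The exponential mixing of $J$ gives, for deterministic $\bs f$,
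\begin{gather}
\Var\sum_j\xi_j\le C\sum_j\E\,\xi_j^2,\label{mix}\\
\Var\int_0^t\bs f\tr\bs Z\,\dd s\le\frac C\nu\int_0^t|\bs f|^2\dd s,\qquad
\Big\|\int_0^t\bs f\tr(\bs Z-\bs\pi)\dd s\Big\|_4\le C\|\bs f\|_\infty\sqrt{t/\nu}.\label{mom}
\end{gather}
Also, the laws of two Poisson processes with intensities $\gamma_1,\gamma_2$ satisfy the Hellinger bound
\begin{equation}\label{hell}
d_{\rm TV}^2\le\int(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2\dd s.
\end{equation}

$\rhd$ {\it The Gaussian limit.} With $\beta:=\max\{1,2-\alpha\}/2$, put
\[\tilde{\bs X}^N:=\frac{\bs X-N\bs\varrho}{N^\beta},\qquad\bs U^N(t):=\frac{\bs A(t)-N\Lambda\bs\pi t}{N^\beta},\qquad\bs W^N(t):=\sqrt\nu\int_0^t(\bs Z-\bs\pi)\dd s,\]
and $\tilde M^N:=\bs1\tr\tilde{\bs X}^N$. It is known \cite{And,Jan} that $\bs W^N$ and $\bs U^N$ converge weakly to Brownian motions $\bs W$ and $\bs U$, with covariance matrices $\Sigma$ and $1_{\{\alpha\le1\}}\Lambda\Sigma\Lambda\tr+1_{\{\alpha\ge1\}}{\rm diag}\{\Lambda\bs\pi\}$. The limit of $\tilde{\bs X}^N$ solves
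\begin{equation}\label{lim}
\dd\tilde{\bs X}=-\cM\tilde{\bs X}\dd t+\dd\bs U+1_{\{\alpha\ge1\}}\sum_{k,l}(\bs e_l-\bs e_k)\dd B_{kl},\qquad\tilde{\bs X}(0)=\bs0.
\end{equation}
Here the $B_{kl}$ are Gaussian martingales with variances $\int_0^t\mu_{kl}\varrho_k\dd s$, independent of each other and of $\bs U$. Put $\tilde M:=\bs1\tr\tilde{\bs X}$ and
\[\bs a(s)\tr:=\bs1\tr e^{-\cM s}\Lambda,\qquad\bs g(s)\tr:=-\bs a'(s)\tr=\bs\mu\tr e^{-\cM s}\Lambda.\]
For $\alpha<1$ we have $\bs U=\Lambda\bs W$ and $\tilde M(t)=\int_0^t\bs a(t-s)\tr\dd\bs W(s)$.

\vb

$\rhd$ {\it Classes of states.} Let $r_{ij}\in\{0,1,\ldots,\infty\}$ be the order of the zero of $a_i-a_j$ at $0$. For $\alpha<1$, write $i\sim j$ if $(2r_{ij}+1)\alpha>1$. This is an equivalence relation, and $\lambda_i$ is constant on its classes. Let $S(t)$ be the class of $J(t)$. Let $V\subset\R^d$ be the space of vectors whose entries sum to zero over every class. Whenever $\alpha<1$ we assume:
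\begin{itemize}
\item[(A)] $(2r_{ij}+1)\alpha\ne1$ for all $i,j$, and the restriction of $Q$ to each class is irreducible.
\end{itemize}
The second part is automatic if all classes are singletons, if there is one class, or if $q_{ij}>0$ for all $i\ne j$. If the $\lambda_i$ are distinct, (A) holds for every $\alpha<1$.

\vb

$\rhd$ {\it Conditional convergence.} We say that $\tilde{\bs X}^N$ {\it converges conditionally} to $(\tilde{\bs X},(\cF_t))$ if
\begin{equation}\label{cond}
\Big(\tilde{\bs X}^N,\big(\E[f_j(\tilde{\bs X}^N)\,|\,\cF^N_{t_j}]\big)_{j\le n}\Big)\Rightarrow\Big(\tilde{\bs X},\big(\E[f_j(\tilde{\bs X})\,|\,\cF_{t_j}]\big)_{j\le n}\Big)
\end{equation}
for all $t_1,\ldots,t_n\in[0,T]$ and all bounded continuous $f_1,\ldots,f_n$ on the Skorokhod space $D([0,T],\R^m)$. This is the finite-dimensional form of the extended weak convergence of \cite{Al}.

The following language is convenient. Let $\zeta^N\Rightarrow\zeta$ in a Polish space. For $\sigma(\zeta)$-measurable $\xi$, write $\xi^N\cv\xi$ if $(\zeta^N,\xi^N)\Rightarrow(\zeta,\xi)$. Equivalently, for each $\varepsilon>0$ there is a bounded continuous $f$ with
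\[\E(|\xi-f(\zeta)|\wedge1)<\varepsilon,\qquad\limsup_N\E(|\xi^N-f(\zeta^N)|\wedge1)<\varepsilon.\]
Hence $\cv$ behaves like convergence in probability: separate limits hold jointly, continuous operations preserve them, and diagonal arguments apply.

For $\cF\subset\sigma(\zeta)$, write $\cF^N\to\cF$ if $\E[\xi^N|\cF^N]\cv\E[\xi|\cF]$ for all uniformly integrable $\xi^N\cv\xi$. Two such sequences with the same limit differ by $o(1)$ in $L^1$. It therefore suffices to check one sequence for each $\xi$ in a set whose span is dense in $L^1$. If $\tilde{\bs X}^N\cv\tilde{\bs X}$ and $\cF^N_t\to\cF_t$ for every $t$, then (\ref{cond}) holds.

Now let $\zeta$ be a centered Gaussian process, with Gaussian Hilbert space $\cH$. Call $\xi\in\cH$ {\it visible} for $\cF^N$ if $\xi^N\cv\xi$ for some $\cF^N$-measurable $\xi^N$. Call it {\it invisible} if $\E[e^{\ii\xi^N}|\cF^N]\to\E e^{\ii\xi}$ in probability for some, and hence every, $\xi^N\cv\xi$. The visible elements form a closed subspace, and the invisible ones a closed set. We use two facts.
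\begin{itemize}
\item[(F1)] If a closed subspace $\cH_0$ is visible and all of $\cH_0^\perp$ is invisible, then $\cF^N\to\sigma(\cH_0)$.
\item[(F2)] Let $\cF^N\subset\cG^N$. If $\eta$ is invisible for $\cG^N$, while $\xi$ is visible for $\cG^N$ and invisible for $\cF^N$, then $\xi+\eta$ is invisible for $\cF^N$.
\end{itemize}
For (F1), test with $e^{\ii(\xi+\eta)}$, where $\xi\in\cH_0$ and $\eta\in\cH_0^\perp$; these variables have a dense span. For (F2), first condition on $\cG^N$.

\section{Observed and hidden parts of the input}

In this section we split the limiting input into two independent Brownian motions. By {\it the observation} we mean the path of $S$ if $\alpha<1$, and the arrival epochs if $\alpha\ge1$.

\vb

$\rhd$ Let first $\alpha\le1$, and measure time in units of $1/\nu$. Put $\bs L(t):=\int_0^t\bs Z\,\dd s$ if $\alpha<1$, and $\bs L:=\bs A$ if $\alpha=1$. The joint law of $J$, $\bs L$ and the observation is then free of $N$. For integer $k$, let $\cO_k$ be generated by the observation on $[0,k]$, and let $\cO_k^+:=\cO_k\vee\sigma(J(0),J(k))$. In Appendix A we show that
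\begin{equation}\label{forget}
\sup_k\big\|\E[\bs L(k)|\cO_k^+]-\E[\bs L(k)|\cO_k]\big\|_2<\infty.
\end{equation}
The matrices $\Upsilon_k:=\E\,\Cov(\bs L(k)|\cO_k^+)$ are $O(k)$. Conditioning also on $J(k)$ shows that $\Upsilon_{k+k'}\ge\Upsilon_k+\Upsilon_{k'}$ as quadratic forms. By Fekete's lemma and (\ref{forget}), the limit
\begin{equation}\label{ups}
\Upsilon:=\lim_{k\to\infty}\frac1k\,\E\,\Cov(\bs L(k)\,|\,\cO_k)=\lim_{k\to\infty}\frac{\Upsilon_k}k
\end{equation}
exists. With $n:=\lfloor\nu t\rfloor$, define
\[\bs L^{{\rm o},N}(t):=\frac{\E[\bs L(n)|\cO_n]-\E\bs L(n)}{\sqrt\nu},\qquad\bs L^{{\rm h},N}(t):=\frac{\bs L(n)-\E[\bs L(n)|\cO_n]}{\sqrt\nu}.\]
Up to $o(1)$, their sum is $\bs W^N(t)$ if $\alpha<1$ and $\bs U^N(t)$ if $\alpha=1$.

Split $[0,n]$ into blocks of length $k$, the last one possibly shorter. Write the increment of $\bs L$ over block $j$ as $\bs O_j+\bs\Delta_j+\bs H_j$. Here $\bs O_j$ is its conditional mean given the observation in the block, and $\bs O_j+\bs\Delta_j$ is its conditional mean given also $J$ at both ends of the block. Given the entire observation and $J$ at all block ends, the $\bs H_j$ are independent and centered. Hence
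\[\bs L(n)-\E[\bs L(n)|\cO_n]=\sum_j\bs H_j+\sum_j\bs\Delta_j-\E\Big[\sum_j\bs\Delta_j\,\Big|\,\cO_n\Big].\]
The $\bs\Delta_j$ are centered, so (\ref{mix}) and (\ref{forget}) give
\begin{equation}\label{block}
\bs L^{{\rm h},N}(t)\approx\frac1{\sqrt\nu}\sum_{j\le\nu t/k}\bs H_j,\qquad\bs L^{{\rm o},N}(t)\approx\frac1{\sqrt\nu}\sum_{j\le\nu t/k}(\bs O_j-\E\bs O_j),
\end{equation}
with errors of at most $C(k^{-1/2}+(k/\nu)^{1/2})$ in $L^2$.

Fix $k$. By (\ref{mix}), the averages of the conditional covariance matrices of the $\bs H_j$ converge in probability to $\Upsilon_k$. Fourth moments are bounded, so Lyapunov's central limit theorem applies conditionally. Now let $k\to\infty$ along powers of two. We find that the finite-dimensional laws of $\bs L^{{\rm h},N}$, given the entire observation, converge in probability to those of a Brownian motion with covariance matrix $\Upsilon$. This remains true if we also condition on $J$ at the multiples of a power of two that tends to infinity.

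\vb

$\rhd$ Let now $\alpha>1$. Put $\bs p:=\Lambda\bs\pi/\lambda_\infty$, $\bs L^{{\rm o},N}:=\bs p\,\bs1\tr\bs U^N$ and $\bs L^{{\rm h},N}:=\bs U^N-\bs L^{{\rm o},N}$. Use blocks of length $1/N$, rescaled to $[0,1]$. Given $J$ at the ends of a block, the density of arrivals at $u_1<\cdots<u_n$ into phases $k_1,\ldots,k_n$ is the conditional mean of $\prod_l\lambda_{k_l,J(u_l)}\exp(-\int_0^1\lambda_{J(u)}\dd u)$. Since $\nu/N\to\infty$, it tends to $\prod_l(\Lambda\bs\pi)_{k_l}e^{-\lambda_\infty}$.

By Scheff\'e's lemma and the boundedness of fourth moments, the conditional mean of the increment of $\bs A$, given the epochs and the end states, differs from $\bs p$ times the number of arrivals by $o(1)$ in $L^2$. By (\ref{mix}) the normalized sum of these centered differences is negligible. The conditional central limit theorem then applies as before, with
\begin{equation}\label{upsfast}
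\Upsilon:=\lambda_\infty({\rm diag}\{\bs p\}-\bs p\bs p\tr).
\end{equation}

In all cases, the joint characteristic function of $\bs L^{{\rm o},N}$ and $\bs L^{{\rm h},N}$ at finitely many times factorizes asymptotically. The limits of $\bs L^{{\rm h},N}$ and of the sum are known, so division identifies the limit of $\bs L^{{\rm o},N}$ as a Brownian motion.

Furthermore, the increments of this Brownian motion after time $t+\varepsilon$ are limits of functionals of $J$ and the arrivals after $t+\varepsilon/2$; for $\alpha\le1$ use (\ref{block}). Conditioning on the history up to $t$ changes the law of such functionals by at most $Ce^{-c\nu\varepsilon}$ in total variation. From now on $\zeta^N$ includes $\bs L^{{\rm h},N}$ at rational times. We have proved the following.

\begin{prop}\label{split}
Assume {\rm (A)} if $\alpha<1$. The finite-dimensional laws of $(\bs L^{{\rm o},N},\bs L^{{\rm h},N})$ converge to those of two independent Brownian motions $(\bs L^{\rm o},\bs L^{\rm h})$, where $\bs L^{\rm h}$ has the covariance matrix $\Upsilon$ of \eqref{ups} or \eqref{upsfast}. Their sum is $\bs W$ if $\alpha<1$ and $\bs U$ if $\alpha\ge1$. Moreover:
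\begin{itemize}
\item[\rm(i)] $\bs L^{\rm o}(t)$ is visible for the observation on $[0,t]$;
\item[\rm(ii)] the Gaussian space of $\bs L^{\rm h}$ is invisible for the entire observation;
\item[\rm(iii)] the Gaussian space of the increments of $\bs L^{\rm o}$ after $t$ is invisible for the whole history of the system up to $t$.
\end{itemize}
\end{prop}

For $\alpha\ge1$ we denote the pair by $(\bs U^{\rm o},\bs U^{\rm h})$. For $\alpha<1$ we denote it by $(\bs W^{\rm o},\bs W^{\rm h})$, write $\Sigma^{\rm h}$ for $\Upsilon$, and put $\bs U^{\rm o}:=\Lambda\bs W^{\rm o}$ and $\bs U^{\rm h}:=\Lambda\bs W^{\rm h}$. The process $\bs W^{\rm h}$ takes values in $V$, and $\bs1\tr\bs U^{\rm h}=0$ for every $\alpha$. In (\ref{lim}) we take the $B_{kl}$ independent of the pair. The limit filtration will be
\begin{equation}\label{filt}
\cF_t:=\sigma\big(\tilde M(s),\bs U^{\rm o}(s):s\le t\big).
\end{equation}

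\section{A change of measure}

Departures depend on arrivals through $\bs X$. We now remove this dependence. Put $\bar{\bs x}:=\bs x$ if $\alpha<1$, and $\bar{\bs x}:=\bs\varrho$ if $\alpha\ge1$. Under the reference measure $\PP^\circ$, the pair $(J,\bs A)$ has its original law. Given this pair, the $Y_{kl}$ are independent Poisson processes with intensities $N\mu_{kl}\bar x_k$. Define
\[\hat A_k^N(t):=\frac{A_k(t)-N\int_0^t\lambda_{k,J(s)}\dd s}{\sqrt N},\qquad\Xi^N_{kl}(t):=\frac{Y_{kl}(t)-N\int_0^t\mu_{kl}\bar x_k\dd s}{\sqrt N},\qquad\bs\chi^N:=\frac{\bs X-N\bar{\bs x}}{\sqrt N}.\]
Apply the Poisson {\sc fclt} conditionally on $J$. Under $\PP^\circ$ the processes $\hat A_k^N$ and $\Xi^N_{kl}$ then converge to independent Gaussian martingales $\hat A_k$ and $\Xi_{kl}$. The $\Xi_{kl}$ are independent of $(\bs L^{\rm o},\bs L^{\rm h})$, and for $\alpha<1$ so are the $\hat A_k$. Also $\bs\chi^N\cv\bs\chi$, where $\bs\chi-\sum(\bs e_l-\bs e_k)\Xi_{kl}$ equals $\hat{\bs A}$ if $\alpha<1$ and $\bs U$ if $\alpha\ge1$.

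In Appendix B we show that the densities $\ell^N:=\dd\PP/\dd\PP^\circ$ on $[0,T]$ are uniformly integrable, and that under $\PP^\circ$
\begin{equation}\label{ell}
\ell^N\cv\ell:=\exp\sum_{k,l}\Big(\int_0^T\frac{\chi_k}{\varrho_k}\dd\Xi_{kl}-\frac12\int_0^T\mu_{kl}\frac{\chi_k^2}{\varrho_k}\dd s\Big)>0.
\end{equation}
Following \cite{Go}, we combine this with Bayes' formula $\E[\xi^N|\cF^N]=\E^\circ[\ell^N\xi^N|\cF^N]/\E^\circ[\ell^N|\cF^N]$ for bounded $\xi^N$. This gives the following.

\begin{prop}\label{change}
Relations $\xi^N\cv\xi$ and $\cF^N\to\cF$ that hold under $\PP^\circ$ also hold under $\PP$, with the limit law reweighted by $\ell$. For $\alpha<1$, the weight $\ell$ is a function of $(\hat{\bs A},\Xi)$ only.
\end{prop}

\section{Conditional functional central limit theorem for $\alpha\ge1$}

Fix $t$, and work under $\PP^\circ$ with $\zeta=(\bs U^{\rm o},\bs U^{\rm h},\Xi)$. Let $\cH_0$ be spanned by $\bs U^{\rm o}(s)$ and $\sum_k\Xi_{k0}(s)$, for $s\le t$. This space is visible for $\cF_t^N$, by Proposition \ref{split}(i) and because $\sum_k\Xi^N_{k0}$ is a function of $Y$.

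An element of $\cH_0^\perp$ is the sum of an input term and a service term. Since $(J,\bs A)$ and $(Y_{kl})$ are independent under $\PP^\circ$, its conditional characteristic function factorizes, and we can treat the terms separately.
\begin{itemize}
\item[$\circ$] The input term lies in the span of $\bs U^{\rm h}$ and the increments of $\bs U^{\rm o}$ after $t$. It is invisible by Proposition \ref{split} and (F2).
\item[$\circ$] The service term is $\sum_{k,l}\int f_{kl}\dd\Xi_{kl}$, where $\sum_kf_{k0}\mu_{k0}\varrho_k=0$ on $[0,t]$. By density we may take the $f_{kl}$ bounded. Given $Y$, the departures have independent phases, with probabilities proportional to $\mu_{k0}\varrho_k$. Thus $\sum_k\int_0^tf_{k0}\dd\Xi^N_{k0}$ is conditionally a sum of independent centered terms of size $O(N^{-1/2})$. Its conditional variance converges by the law of large numbers, so Lindeberg's theorem applies. The rest of the service term is independent of the $Y_{k0}$ on $[0,t]$. Hence this term is invisible too.
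\end{itemize}
By (F1), $\cF^N_t\to\sigma(\cH_0)$ under $\PP^\circ$, and by Proposition \ref{change} also under $\PP$.

It remains to identify the limit. We have $\tilde{\bs X}^N=\bs\chi^N$. By Girsanov's theorem, after reweighting by $\ell$ the processes $\bs U^{\rm o}$, $\bs U^{\rm h}$ and $B_{kl}:=\Xi_{kl}-\mu_{kl}\int_0^\cdot\chi_k\dd s$ are continuous martingales with unchanged deterministic brackets. They are therefore independent and Gaussian, and $\bs\chi$ solves (\ref{lim}). Finally $\tilde M=\bs1\tr\bs U^{\rm o}-\sum_k\Xi_{k0}$, so $\sigma(\cH_0)=\cF_t$.

\begin{theorem}\label{thmfast}
Consider Model {\sc ii} with phase-type service times, and let $\alpha\ge1$. Then $\tilde{\bs X}^N$ converges conditionally to $(\tilde{\bs X},(\cF_t))$, given by \eqref{lim} and \eqref{filt}.
\end{theorem}

\section{Conditional functional central limit theorem for $\alpha<1$}

Assume (A), fix $t$, and take $\zeta=(\bs W^{\rm o},\bs W^{\rm h})$. The processes $\bs\chi^N$ are tight under $\PP$, by Proposition \ref{change}. Hence
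\[\tilde{\bs X}^N=\sqrt\nu\,(\bs x-\bs\varrho)+\sqrt{\nu/N}\,\bs\chi^N\cv\tilde{\bs X}.\]
Let $\cH_0$ be spanned by $\bs W^{\rm o}(s)$ and $\tilde M(s)$, for $s\le t$. We verify the two hypotheses of (F1). Under $\PP^\circ$ and given $J$, the processes $A$ and $Y$ are independent Poisson processes with intensities $N\lambda_{J(s)}$ and $NR(s)$, where
\[R(s):=\bs\mu\tr\bs x(s)=\int_0^s\bs g(s-u)\tr\bs Z(u)\dd u.\]

\subsection{The visible part}

Clearly $\tilde M(s)$ is visible. We show that $\bs W^{\rm o}(t)$ is visible for $\cF_t^N$, which covers earlier times as well. By Proposition \ref{change} we may work under $\PP^\circ$.

Use (\ref{block}) with $k$ fixed, so that block $j$ starts at time $s_j:=(j-1)k/\nu$. The variable $\bs O_j$ is a bounded function of $S$ on the block. It can be approximated in $L^2$ by linear combinations of indicators
\[I_j:=\prod_p1\{S(s_j+u_p/\nu)=S_p\},\]
with finitely many $u_p\in(0,k)$ and classes $S_p$. By (\ref{mix}) it suffices to approximate $\nu^{-1/2}\sum_{j\le\nu t/k}I_j$ in probability by $\cF^N_t$-measurable variables.

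Let $r_*$ be the largest integer with $(2r_*+1)\alpha<1$. By (A), two states are equivalent precisely when they have the same {\it signature} $(\lambda_i,g_i(0),\ldots,g_i^{(r_*-1)}(0))$. Let $\kappa$ be a smooth density supported in $(0,1)$, and put $w:=\varepsilon/\nu$ with $\varepsilon<\min u_p$. At $s=s_j+u_p/\nu$ we estimate the signature by
\begin{align*}
\theta_0&:=\frac1{Nw}\int\kappa\Big(\frac{s-u}w\Big)\dd A(u),\\
\theta_l&:=\frac1{Nw^{l+1}}\int\kappa^{(l)}\Big(\frac{s-u}w\Big)\dd Y(u)-\bs\mu\tr(-\cM)^l\bs\varrho(s_j),\qquad1\le l\le r_*.
\end{align*}
Given $J$, their variances are at most $Cv_N$, where $v_N:=1/(Nw^{2r_*+1})\to0$. If $J=i$ throughout $[s-w,s]$, then on this interval
\[R^{(l)}=\bs\mu\tr(-\cM)^l\bs x+g_i^{(l-1)}(0),\qquad l\ge1.\]
In that case integration by parts shows that the conditional mean of the estimator is within $C(|\bs x(s_j)-\bs\varrho(s_j)|+1/\nu)$ of the signature of $i$. In this subsection $C$ does not depend on $\varepsilon$.

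Collect the estimators for all $p$ in a vector $\bs\theta$, and put $\hat I_j:=\Phi(\bs\theta)$. Here $\Phi$ is a product of smooth cutoff functions, the $p$-th being $1$ near the signature of $S_p$ and $0$ near the other signatures. Let $E_j$ be the event that $J$ jumps in one of the windows $[s-w,s]$; then $\PP(E_j)\le C\varepsilon$. The conditional law of $\bs\theta$ depends on $J$ only through its path $\omega_j$ on the block and $\bs y:=\bs x(s_j)$. Write $\Psi_j(\omega_j,\bs y):=\E^\circ[\hat I_j|J]$. By Chebyshev's inequality there is $c>0$ such that, for large $N$,
\begin{equation}\label{cheb}
\E^\circ\big[\,|\hat I_j-I_j|+|\nabla\Phi(\bs\theta)|\;\big|\,J\big]\le C\big(1_{E_j}+1\{|\bs y-\bs\varrho(s_j)|>c\}+v_N\big).
\end{equation}

We also need the dependence on $\bs y$. Let $\bs k(u)$ be the change in $\bs\theta$ caused by an extra departure at $u$. Differentiating a Poisson expectation with respect to the intensity gives
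\[\frac{\partial\Psi_j}{\partial y_n}=N\int\bs\mu\tr e^{-\cM(u-s_j)}\bs e_n\;\E^\circ[\Phi(\bs\theta+\bs k(u))-\Phi(\bs\theta)\,|\,J]\,\dd u.\]
Expand $\Phi$ to first order. The coefficient of $\E^\circ[\nabla\Phi|J]$ is bounded, by integration by parts, and the remainder is at most $CN\int|\bs k|^2\le Cv_N$. So $|\nabla_{\bs y}\Psi_j|$ obeys the bound in (\ref{cheb}), for all nonnegative $\bs y$ in a bounded set.

Now split $\nu^{-1/2}\sum_j(\hat I_j-I_j)$ into three normalized sums.
\begin{itemize}
\item[$\circ$] The terms $\hat I_j-\Psi_j(\omega_j,\bs x(s_j))$ are independent and centered given $J$. By (\ref{cheb}) their normalized sum has variance at most $C\varepsilon+o(1)$.
\item[$\circ$] The terms $\Psi_j(\omega_j,\bs x(s_j))-\Psi_j(\omega_j,\bs\varrho(s_j))$ have $L^1$-norm at most $C\nu^{-1/2}(\sqrt\varepsilon+o(1))$. This follows from the gradient bound, (\ref{mom}) and the Cauchy--Schwarz inequality.
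\item[$\circ$] The terms $\Psi_j(\omega_j,\bs\varrho(s_j))-I_j$ depend on block $j$ only. By (\ref{mix}) and (\ref{cheb}) their normalized sum has variance at most $C\varepsilon+o(1)$.
\end{itemize}
Thus $\nu^{-1/2}\sum_j(\hat I_j-I_j)$ is within $C\sqrt\varepsilon+o(1)$ of a deterministic number, in $L^1$. Letting $\varepsilon\downarrow0$ proves that $\cH_0$ is visible.

\subsection{The invisible part}

An element of $\cH_0^\perp$ is the sum of a linear functional of the increments of $\bs W^{\rm o}$ after $t$ and a variable $\eta=\int_0^T\bs h\tr\dd\bs W^{\rm h}$. Here $\bs h\in L^2([0,T],V)$ satisfies $\int_0^s\bs a(s-u)\tr\Sigma^{\rm h}\bs h(u)\dd u=0$ for $s\le t$. Since $\bs a(0)=\bs\lambda$ is orthogonal to $V$, this condition is equivalent to
\begin{equation}\label{null}
\int_0^s\bs g(s-u)\tr\Sigma^{\rm h}\bs h(u)\dd u=0,\qquad s\le t.
\end{equation}
Convolution with a smooth density supported in $(t_0,2t_0)$ preserves (\ref{null}). We may therefore assume that $\bs h$ is smooth on $[0,\infty)$ and vanishes on $[0,t_0]$, for some $t_0>0$. We also assume $V\ne\{\bs0\}$, as otherwise $\eta=0$.

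By Proposition \ref{split} and (F2), it suffices to show that $\eta$ is invisible for $\cF^N_t\vee\sigma(S(s):s\le T)$. With $\sigma^2:=\Var\,\eta$ and $\eta^N\cv\eta$, the claim is that
\begin{equation}\label{goal}
\E\big[G\,(e^{\ii\eta^N}-e^{-\sigma^2/2})\big]\to0,
\end{equation}
uniformly over all $G$ that are measurable for this $\sigma$-field and satisfy $|G|\le1$. The idea is to move jump times of $J$ in such a way that $\eta^N$ changes while the law of the observed processes hardly does.

Choose an integer $r\ge1$ with $(2r+1)\alpha>1$ and $r\le r_{ij}$ whenever $i\sim j$. Let $K$ be the power of two in $[(\log N)^2,2(\log N)^2)$, and put $\delta:=K/\nu$. Then
\begin{equation}\label{small}
|\bs g(s)\tr\bs v|\le Cs^{r-1}|\bs v|\quad\mbox{for }\bs v\in V,\qquad N\delta^{2r+1}\to0.
\end{equation}
Cover $[0,T]$ by blocks $[t_{b-1},t_b]$, with $t_b:=b\delta$ and the first block starting at $0$. Each block consists of $K$ {\it cells} of length $1/\nu$.

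\vb

$\rhd$ {\it Step 1: free cells.} By (A) there is a set ${\mathcal E}$ of pairs $(i,i')$, with $i\sim i'$ and $q_{ii'}>0$, such that the vectors $\bs e_i-\bs e_{i'}$ form a basis of $V$. Let $p_0$ be the density on $[0,1]$ proportional to $\tau^4(1-\tau)^4$, and fix $\varepsilon\in(0,1)$.

Suppose that $J$ has exactly one jump in a cell, of type $(i,i')\in{\mathcal E}$ and at relative position $\tau$. We then declare the cell {\it free} with probability $c\,\varepsilon\,p_0(\tau)e^{(q_i-q_{i'})\tau}$, where $c$ makes this at most $\varepsilon$. Such a path has density $e^{-q_i\tau}q_{ii'}e^{-q_{i'}(1-\tau)}$. Condition on $J$ at all cell ends, on the set of free cells, and on $J$ in the other cells. The jump positions in the free cells are then independent, with density $p_0$.

\vb

$\rhd$ {\it Step 2: reduction to Poisson observations.} For deterministic step functions $f=(f_k,f_{kl})$, obtain $\PP_f$ from $\PP^\circ$ by multiplying the intensities of $A_k$ and $Y_{kl}$ by $1+f_k/\sqrt N$ and $1+f_{kl}/\sqrt N$. The densities $\dd\PP_f/\dd\PP^\circ$ are bounded in $L^2$. They converge, in the sense of $\cv$, to the normalized exponential of $\sum\int f_k\dd\hat A_k+\sum\int f_{kl}\dd\Xi_{kl}$.

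These exponentials have a dense span in $L^1(\sigma(\hat{\bs A},\Xi))$, and this space contains $\ell$. So for large $N$ the density $\ell^N$ is arbitrarily close in $L^1(\PP^\circ)$ to a fixed linear combination of the $\dd\PP_f/\dd\PP^\circ$. It therefore suffices to prove (\ref{goal}) under each $\PP_f$.

Next replace $f_k$ by $0$ in the free cells. These have expected total length $O(\varepsilon)$, so by (\ref{hell}) the measure changes by $O(\sqrt\varepsilon)$ in total variation, uniformly in $N$. It thus suffices to prove (\ref{goal}) under this last measure, for fixed $f$ and $\varepsilon$. We work under it from now on, and let constants depend on $f$ and $\varepsilon$. The law of $J$ and the free cells is unchanged. Given these, $A$ and $Y$ are independent Poisson processes. The intensity of $A$ is $N\lambda_{J(s)}(1+O(N^{-1/2}))$, and exactly $N\lambda_{J(s)}$ in free cells. That of $Y$ is $NR_f(s)$, where
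\[R_f:=R+N^{-1/2}\sum_kf_{k0}\,\mu_{k0}\,x_k.\]

$\rhd$ {\it Step 3: block statistics.} Let ${\mathcal P}$ be the solution space of the linear differential equation with characteristic polynomial $z\det(z-\cM)$. It is translation invariant, and contains the constants and the entries of $u\mapsto e^{\cM u}$. It has a basis $\phi_0\equiv1,\phi_1,\ldots,\phi_m$ with $\phi_j(u)=u^j+O(u^{m+1})$. The vector $\bs\phi^\delta(w):=(\delta^{-j}\phi_j(\delta w))_{j=0}^m$ converges on $[0,1]$ to $(w^j)_{j=0}^m$, together with its derivatives. Let $\bs z$ be the orthogonal projection of $\bs Z$ on $V$, so that $\bs Z-\bs z$ is a function of $S$. Define, in $\R^{m+1}\otimes V$,
\[\bs v_b:=\sqrt K\int_0^1\bs\phi^\delta(w)\otimes\bs z((b-1+w)\delta)\dd w,\qquad\bs c_b:=\sqrt\delta\int_0^1\bs\phi^\delta(w)\otimes\Sigma^{\rm h}\bs h((b-1+w)\delta)\dd w.\]
Block $b$ affects later values of $\bs x$ only through $S$ and $\bs v_b$. Adding $\bs c_b$ to $\bs v_b$ has the same later effect as adding $\nu^{-1/2}\Sigma^{\rm h}\bs h$ to $\bs Z$ on the block.

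For $j=0,\ldots,m$, let the $j$-th {\it zone} of a block consist of the relative positions between $2j/(2m+2)$ and $(2j+1)/(2m+2)$. Put $n_K:=\lfloor cK\rfloor$. Call a block {\it good} if each zone contains at least $n_K$ free cells of each type, and $J$ spends at least $n_K$ whole cells in each state. Given the past, the second of two consecutive cells is of any prescribed one of these kinds with probability bounded below. For small $c$, a binomial tail bound shows that a block fails to be good with probability at most $Ce^{-c'K}$, for some $c'>0$. So all blocks are good with probability tending to $1$.

Only blocks that start after $t_0/2$ will be perturbed. If all blocks before such a block are good, then on it
\begin{equation}\label{lower}
R_f(s)\ge c\sum_i\int_0^{t_0/2}g_i(u)\dd u-O(\delta)\ge c'>0.
\end{equation}

In a good block, take the first $n_K$ free cells of each type in each zone. Arrange them in $n_K$ {\it groups}, each with one cell for every type and zone. Let $\cR$ record the free cells and all of $J$ except the jump positions in the groups. Then
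\[\bs v_b=(\cR\mbox{-measurable})+K^{-1/2}\sum_{n=1}^{n_K}\bs\Theta_{bn},\qquad\bs\Theta_{bn}:=\sum\int_o^{o+\tau}\bs\phi^\delta(u/K)\dd u\otimes(\bs e_i-\bs e_{i'}).\]
The last sum runs over the cells of group $n$; a cell has index $o\in\{0,\ldots,K-1\}$, type $(i,i')$ and jump position $\tau$. Appendix C shows that, given $\cR$, the $\bs\Theta_{bn}$ are independent with compactly supported $C^1$ densities $p_{bn}$. It also shows that the jump positions are functions of $\bs\Theta_{bn}$ with uniformly bounded derivatives. Put
\[\bs\vartheta_b:=-\frac{\sqrt K}{n_K}\sum_n\nabla\log p_{bn}(\bs\Theta_{bn})\]
on good blocks, and $\bs\vartheta_b:=\bs0$ otherwise.

Let $\cG_b$ be generated by $S$ on block $b$, by $J$ at its ends, and by the event that it is good. Put $\bar{\bs v}_b:=\bs v_b-\E[\bs v_b|\cG_b]$ and $\Omega:=\big(\frac1{j+l+1}\big)_{j,l=0}^m\otimes\Sigma^{\rm h}$. With $\bs h_b:=(1,0,\ldots,0)\tr\otimes\bs h((b-1)\delta)$, we have $\bs c_b=\sqrt\delta\,(\Omega\bs h_b+o(1))$, uniformly in $b$. Appendix C proves that $\Omega$ is invertible on $\R^{m+1}\otimes V$, and that
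\begin{gather}
\|\bs\vartheta_b\|_4+\|\bar{\bs v}_b\|_4\le C,\qquad\big\|\E[\bs\vartheta_b\,|\,\cG_b,\bs v_b]-\Omega^{-1}\bar{\bs v}_b\big\|_2\to0,\label{score}\\
\eta^N:=\sqrt\delta\sum_b\bs h_b\tr\bar{\bs v}_b\cv\eta.\label{etaN}
\end{gather}
By stationarity, the norms in (\ref{score}) do not depend on $b$.

\vb

$\rhd$ {\it Step 4: integration by parts.} Suppose that all blocks are good, and fix $\cR$. Move every $\bs\Theta_{bn}$ with velocity $\sqrt K\bs c_b/n_K$, and let $\partial$ be the derivative along this motion. Then $\partial\bs v_b=\bs c_b$, and so $\partial\eta^N\to\sigma^2$. The relative jump positions move with speed $O(\nu^{-1/2})$, and the jump times with speed $O(\nu^{-3/2})$. In particular $|\partial\bs x|\le C\nu^{-1/2}$.

Let $s\le t$ lie in block $b$. By (\ref{null}) and (\ref{small}), the earlier blocks contribute to $\partial R(s)$ exactly
\[\frac1{\sqrt\nu}\int_0^{(b-1)\delta}\bs g(s-u)\tr\Sigma^{\rm h}\bs h(u)\dd u=-\frac1{\sqrt\nu}\int_{(b-1)\delta}^s\bs g(s-u)\tr\Sigma^{\rm h}\bs h(u)\dd u=O(\nu^{-1/2}\delta^r).\]
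The current block contains at most $K$ moving jumps, which contribute $O(K\nu^{-3/2}\delta^{r-1})=O(\nu^{-1/2}\delta^r)$. Hence $|\partial R_f|\le C\nu^{-1/2}(\delta^r+N^{-1/2})$ on $[0,t]$, and $\partial R_f=0$ on the blocks that start before $t_0/2$.

The motion changes neither $S$ nor the intensity of $A$. So by (\ref{hell}) and (\ref{lower}), the function $\bar G:=\E[G\,|\,\cR,(\bs\Theta_{bn})]$ is Lipschitz along the motion, with
\[|\partial\bar G|^2\le CN\int_0^t(\partial R_f)^2\dd s\le C\big(N\delta^{2r+1}+\nu^{-1}\big)\to0.\]
Now integrate $\partial(\bar Ge^{\ii\theta\eta^N})$ by parts against $\prod p_{bn}$. The sum $\sum_b\bs c_b\tr\bs\vartheta_b$ has orthogonal terms and is bounded in $L^2$, so the event that some block is not good is negligible. We obtain, uniformly in $G$ and in $\theta\in[0,1]$,
\begin{equation}\label{ibp}
\E\Big[Ge^{\ii\theta\eta^N}\sum_b\bs c_b\tr\bs\vartheta_b\Big]=\ii\theta\sigma^2\,\E\big[Ge^{\ii\theta\eta^N}\big]+o(1).
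\end{equation}

$\rhd$ {\it Step 5: replacing the sum in \eqref{ibp} by $\eta^N$.} Put $\xi_b:=\bs c_b\tr\bs\vartheta_b-\sqrt\delta\,\bs h_b\tr\bar{\bs v}_b$. By (\ref{score}), uniformly in $b$,
\begin{equation}\label{xi}
\E[\xi_b|\cG_b]=0,\qquad\|\xi_b\|_4\le C\sqrt\delta,\qquad\|\E[\xi_b|\cG_b,\bs v_b]\|_2=o(\sqrt\delta).
\end{equation}
Let $P_b$ denote the arrival and departure epochs that fall in block $b$ and in $[0,t]$. Let $\cK_b$ be generated by all $\cG_{b'}$, and by $(\bs v_{b'},P_{b'})$ for $b'\le b$. The variable $Ge^{\ii\theta\eta^N}$ is measurable for the last of these $\sigma$-fields, which we call $\cK$.

Let $\omega_b$ consist of the path of $J$ and the free cells in block $b$. Given all $\cG_{b'}$, the $\omega_b$ are independent. The law of $P_b$ given all $\omega_{b'}$ depends only on $\omega_b$ and on $\bs x((b-1)\delta)$, and the latter is $\cK_{b-1}$-measurable by Step 3. Two things follow. The law of $\omega_b$ given $\cK_{b-1}$ is its law given $\cG_b$; and given $\cK_b$, the later pairs $(\bs v_{b'},P_{b'})$ are independent of $\omega_b$. Therefore
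\[\E\Big[\sum_b\xi_b\,\Big|\,\cK\Big]=\sum_b\E[\xi_b|\cK_b],\]
and the terms on the right are martingale differences. They vanish for blocks that start before $t_0/2$.

For the other blocks, compare two values of $\omega_b$ with the same path of $S$. By (\ref{small}), the two functions $R_f$ differ by $O(\delta^r+\delta N^{-1/2})$ on the block. The two arrival intensities differ by a factor $1+O(N^{-1/2})$. If the earlier blocks are good, (\ref{hell}) and (\ref{lower}) show that the two laws of $P_b$ are within
\[\epsilon_N:=C(N\delta^{2r+1}+\delta)^{1/2}\to0\]
in total variation. On that event, the covariance of $\xi_b$ with any function of $P_b$ bounded by $1$, given $(\cK_{b-1},\bs v_b)$, is at most $4\epsilon_N\E[|\xi_b|\,|\,\cG_b,\bs v_b]$ in absolute value. The complementary event has probability $o(1)$. It follows that
\[\|\E[\xi_b|\cK_b]-\E[\xi_b|\cG_b,\bs v_b]\|_1=o(\sqrt\delta).\]
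By the $L^4$-bound in (\ref{xi}), the same holds in $L^2$. Hence $\|\E[\xi_b|\cK_b]\|_2^2=o(\delta)$, uniformly in $b$. There are $O(1/\delta)$ blocks, so $\E[\sum_b\xi_b|\cK]\to0$ in $L^2$.

We may thus replace the sum in (\ref{ibp}) by $\eta^N$. The function $\psi(\theta):=\E[Ge^{\ii\theta\eta^N}]$ then satisfies $\psi'(\theta)=-\theta\sigma^2\psi(\theta)+o(1)$, uniformly. Consequently $\psi(1)=e^{-\sigma^2/2}\psi(0)+o(1)$, which is (\ref{goal}).

\vb

By (F1) we conclude that $\cF^N_t\to\sigma(\cH_0)$ under $\PP$. Finally, $\bs W^{\rm o}$ is a linear function of $\bs U^{\rm o}$ plus a Brownian motion independent of $(\bs U^{\rm o},\bs U^{\rm h})$. For functionals of $(\bs U^{\rm o},\bs U^{\rm h})$, conditioning on $\sigma(\cH_0)$ is therefore the same as conditioning on $\cF_t$.

\begin{theorem}\label{thmslow}
Consider Model {\sc ii} with phase-type service times, let $0<\alpha<1$, and assume {\rm (A)}. Then $\tilde{\bs X}^N$ converges conditionally to $(\tilde{\bs X},(\cF_t))$, given by \eqref{lim} and \eqref{filt}.
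\end{theorem}

\begin{remark}\label{remI}
For Model {\sc i} of \cite{BDM} the filtration needs no enlargement. Let $\mu_\infty$ be the average service rate. By \cite[Lemma 4.4]{Jan} and Dynkin's formula for $J$, the process $\tilde M^N+\mu_\infty\int_0^\cdot\tilde M^N\dd s$ is within $o(1)$ of a martingale with vanishing jumps and an asymptotically deterministic bracket. The martingale central limit theorem, applied conditionally, makes its increments after $t$ invisible. So (F1) applies with $\cH_0$ spanned by $\tilde M(s)$, $s\le t$.
\end{remark}

\section{Forecast errors and examples}

\subsection{Forecasting, staffing and stopping}

Define the deterministic quantity $e_\alpha(t,u):=\Var(\tilde M(t+u)|\cF_t)$. By (\ref{mom}) and the conditional Poisson law, $\tilde M^N(t+u)$ is bounded in $L^4$. The convergence of $\sigma$-fields proved above therefore applies to its first two conditional moments.

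It also applies to $\E[\gamma(\tilde M^N(t+u)-z)|\cF^N_t]$ for each $z$, where $\gamma(x):=c_+x^++c_-x^-$, with $c_\pm>0$, is the cost of under- or overstaffing. These functions of $z$ are uniformly Lipschitz. Their minimizers are bounded by $C\,\E[|\tilde M^N(t+u)|\,|\,\cF^N_t]$, so their minima converge as well.

In an optimal stopping problem, rounding stopping times up to a fine grid causes a uniformly small error, since $\tilde{\bs X}^N$ converges to a continuous process. On a grid, the value is obtained by finitely many maxima and conditional expectations, all of which preserve $\cv$. This proves the following.

\begin{corollary}
Assume {\rm (A)} if $\alpha<1$. Let $\xi$ range over the $\cF^N_t$-measurable variables, and let ${\mathcal N}$ be standard normal. Then
\begin{align*}
N^{-2\beta}\inf_\xi\E(M(t+u)-\xi)^2&\to e_\alpha(t,u),\\
N^{-\beta}\inf_\xi\E\,\gamma(M(t+u)-\xi)&\to\sqrt{e_\alpha(t,u)}\,\min_z\E\,\gamma({\mathcal N}-z).
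\end{align*}
For bounded continuous $f$, the supremum of $\E f(\tau,\tilde{\bs X}^N(\tau))$ over $(\cF^N_t)$-stopping times $\tau\le T$ converges to the supremum of $\E f(\tau,\tilde{\bs X}(\tau))$ over $(\cF_t)$-stopping times $\tau\le T$.
\end{corollary}

\subsection{The thresholds}

Let $\alpha<1$ and assume (A). The error $e_\alpha$ lies between two benchmarks that do not depend on $\alpha$:
\[e_{\rm full}(u):=\int_0^u\bs a\tr\Sigma\bs a\,\dd s\;\le\;e_\alpha(t,u)\;\le\;e_{\rm G}(t,u):=\Var\big(\tilde M(t+u)\,\big|\,\tilde M(s),s\le t\big).\]
The first is the error when $\bs W$ is known up to time $t$. The second is the error suggested by the ordinary {\sc fclt}. Since $\Omega$ is invertible, $\Sigma^{\rm h}$ is invertible on $V$. Projecting $\tilde M(t+u)$ on $\cH_0^\perp$ gives
\begin{equation}\label{var}
e_\alpha(t,u)-e_{\rm full}(u)=\sup_{\bs w}\frac{\big(\int_0^t\bs a(t+u-s)\tr\bs w(s)\dd s\big)^2}{\int_0^t\bs w\tr(\Sigma^{\rm h})^{-1}\bs w\,\dd s}.
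\end{equation}
The supremum is over nonzero $\bs w\in L^2([0,t],V)$ whose convolution $\bs a\tr\!*\bs w$ vanishes on $[0,t]$, and is $0$ if there are none. The same formula with $V=\bs1^\perp$ and $\Sigma^{\rm h}=\Sigma$ gives $e_{\rm G}$.

Let ${\mathcal A}$ be the span of the functions $a_i-a_j$ with $i\sim j$. If ${\mathcal A}=\{0\}$, then (\ref{var}) vanishes. If ${\mathcal A}$ is spanned by one function $b\ne0$, then $\bs a(s)\tr\bs v=b(s)\,\bs c\tr\bs v$ on $V$, for some $\bs c$. Repeated differentiation turns the constraint into a homogeneous Volterra equation of the second kind for $\bs c\tr\bs w$. So $\bs c\tr\bs w=0$, and (\ref{var}) vanishes again.

If $\dim{\mathcal A}\ge2$, choose $\bs w_1,\bs w_2\in V$ such that $b_1:=\bs a\tr\bs w_1$ and $b_2:=\bs a\tr\bs w_2$ vanish at $0$ to finite orders $p<p'$. For any continuous $\psi$, the function $\bs w:=(b_2*\psi)\bs w_1-(b_1*\psi)\bs w_2$ satisfies the constraint. The integral in the numerator of (\ref{var}) is then $\int_0^t\psi(t-y)\Delta(y)\dd y$, where
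\[\Delta(y):=\int_0^y\big(b_1(u+y-s)b_2(s)-b_2(u+y-s)b_1(s)\big)\dd s=-\frac{b_1^{(p)}(0)}{(p+1)!}\,b_2(u)\,y^{p+1}+O(y^{p+2}).\]
So (\ref{var}) is positive unless $u$ is a zero of the analytic function $b_2$. We now consider two families of examples, with an arbitrary irreducible $Q$.

\vb

$\rhd$ Let $d\ge3$ and $\lambda_i\equiv\lambda$. Let the service time in state $i$ be Erlang with $r$ phases of rate $\mu_i$, the $\mu_i$ being distinct. Then $a_i(s)=\lambda(1-(\mu_is)^r/r!+\cdots)$, so $r_{ij}=r$ for $i\ne j$. For $\alpha<1/(2r+1)$ the classes are singletons, and $e_\alpha=e_{\rm full}$. For $1/(2r+1)<\alpha<1$ there is one class, so $\bs U^{\rm o}=\bs0$ and $e_\alpha=e_{\rm G}$; here $\dim{\mathcal A}=d-1\ge2$. If $r=1$, we can take for $b_2$ a combination of three exponentials with a double zero at $0$. Such a function has no other real zero.

\vb

$\rhd$ Let $d=3$, $r\in\{0,1\}$ and $(p_1,p_2,p_3):=(2\varepsilon,3\varepsilon,\varepsilon)$, with $\varepsilon>0$ small. Put
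\[a_i(s):=(1-p_i)\bar F_i(s)+r\,p_ie^{-s},\]
where $\bar F_1,\bar F_2,\bar F_3$ are the tails of Erlang laws with $n\ge2$ phases and means $3,\frac32,3$. Then $r_{ij}=r$ for $i\ne j$. As $n\to\infty$, we have $\bar F_i\to1$ in $C^2[0,1]$. Since $\Sigma\bs1=\bs0$, the limit of $e_{\rm full}(1)$ is $O(\varepsilon^2)$.

To bound $e_{\rm G}(1,1)$ from below, take $\bs w:=\bs w_0+\psi\cdot(1,0,-1)\tr$, where $\bs w_0:=(2,-1,-1)\tr$ is orthogonal to $\bs1$ and to $(p_i)$. The constraint is equivalent to
\[\varepsilon\psi=(\bs a\tr\bs w_0)^{(r)}+(a_1-a_3)^{(r+1)}*\psi\quad\mbox{on }[0,1].\]
As $n\to\infty$ the forcing term tends to $0$ uniformly and the kernel stays bounded, so $\psi\to0$ uniformly. On $[1,2]$ we have $\bs a(s)\tr\bs w_0\to(1-3\varepsilon)1\{s>\frac32\}$ almost everywhere. Hence
\[\liminf_{n\to\infty}e_{\rm G}(1,1)\ge\frac{(1-3\varepsilon)^2}{4\,\bs w_0\tr\Sigma^{-1}\bs w_0},\]
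and the ratio $e_{\rm G}(1,1)/e_{\rm full}(1)$ can be made arbitrarily large. The next theorem collects these findings.

\begin{theorem}\label{thmjump}
Consider Model {\sc ii} with $0<\alpha<1$, and let $t>0$.
\begin{itemize}
\item[\rm(i)] Assume {\rm (A)}. If $\dim{\mathcal A}\le1$, then $e_\alpha(t,u)=e_{\rm full}(u)$ for all $u$. Otherwise $e_\alpha(t,u)>e_{\rm full}(u)$ for all $u>0$ outside a discrete set.
\item[\rm(ii)] Let $d\ge3$, with a constant arrival rate and Erlang service times with $r$ phases and distinct rates. Then $e_\alpha=e_{\rm full}$ for $\alpha<1/(2r+1)$, and $e_\alpha=e_{\rm G}$ for $\alpha>1/(2r+1)$. These differ for all $u>0$ outside a discrete set, and for all $u>0$ if $r=1$.
\item[\rm(iii)] For every $C$ there is a three-state model with distinct arrival rates in which $e_{\rm G}(1,1)>C\,e_\alpha(1,1)$ for all $\alpha<1$. There is also a three-state model in which $e_\alpha(1,1)$ jumps by a factor larger than $C$ at $\alpha=1/3$.
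\end{itemize}
\end{theorem}

\section*{Appendix A}

We prove (\ref{forget}). Given $\cO_k$, the law of $(J(0),\ldots,J(k))$ is proportional to $\pi_{i_0}\prod_jP_j(i_{j-1},i_j)$. Here $P_j(i,i')$ is the joint likelihood of the observation on $[j-1,j]$ and the end state $i'$, starting from $i$.

Call $[j-1,j]$ {\it quiet} if $S$ is constant on it ($\alpha<1$), or if it contains no arrival ($\alpha=1$). For a quiet interval, $P_j$ is the exponential of the restriction of $Q$ to the current class, or of $Q-{\rm diag}\{\bs\lambda\}$, respectively. By irreducibility its entries lie in $[c,1]$.

Given $\cO_k$ and $J(k)$, the sequence is a Markov chain with transition probabilities proportional to $P_j(i,i')\psi_j(i')$, for some $\psi_j\ge0$. On a quiet interval they are at least $c\,\psi_j(i')/\sum_{i''}\psi_j(i'')$, the sum being over the states compatible with the observation. Such a step contracts total variation by a factor $1-c$. The same holds for the reversed chain given $\cO_k$.

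Given $\cO_k$ and the whole sequence, the mean of $\bs L(j)-\bs L(j-1)$ depends on the sequence only through $(J(j-1),J(j))$. It is bounded by $n_j$, which is $1$ if $\alpha<1$ and the number of arrivals in $[j-1,j]$ if $\alpha=1$. Remove first the conditioning on $J(0)$, and then that on $J(k)$. This gives
\[\big|\E[\bs L(k)|\cO^+_k]-\E[\bs L(k)|\cO_k]\big|\le2\sum_{j=1}^kn_j\big((1-c)^{G_j}+(1-c)^{G_j'}\big),\]
where $G_j$ and $G'_j$ count the quiet intervals before and after the $j$-th. Given the past, each interval is quiet with probability bounded below. The $L^4$-norms of the two powers therefore decay geometrically in $j$ and in $k-j$, respectively. As $\|n_j\|_4\le C$, (\ref{forget}) follows.

\section*{Appendix B}

We prove (\ref{ell}) and the uniform integrability of $\ell^N$. Under $\PP$, almost surely $X_k=0$ whenever $\bar x_k=0$. Hence $\PP\ll\PP^\circ$, and the density on $[0,t]$ is
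\[\ell^N(t)=\exp\sum_{k,l}\Big(\int_0^t\log\frac{X_k(s-)^+}{N\bar x_k(s)}\dd Y_{kl}(s)-\mu_{kl}\int_0^t(X_k^+-N\bar x_k)\dd s\Big).\]
Since $a\log(a/b)-a+b\le(a-b)^2/b$, we have, with $0/0:=0$,
\[\E^\circ[\ell^N(t)\log\ell^N(t)]\le\sum_{k,l}\mu_{kl}\int_0^t\E\,\frac{(\chi^N_k)^2}{\bar x_k}\,\dd s.\]
For $\alpha<1$ the integrand is at most $1$, by the conditional Poisson law. For $\alpha\ge1$ it is $1+N\Var(x_k)/\varrho_k$. The entries of $e^{-\cM s}\Lambda$ are nonnegative and bounded, so (\ref{mom}) gives $\Var\,x_k\le C\varrho_k/\nu$. In both cases the relative entropy is at most $Ct$. This implies uniform integrability. By Pinsker's inequality it also gives $\E^\circ|\ell^N(\varepsilon)-1|\le C\sqrt\varepsilon$.

On $[\varepsilon,T]$, the function $\bar x_k$ converges uniformly in probability to $\varrho_k>0$. By Taylor expansion, the part of the exponent that comes from this interval is
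\[\sum_{k,l}\Big(\int_\varepsilon^T\frac{\chi^N_k(s-)}{\bar x_k(s)}\dd\Xi^N_{kl}(s)-\frac12\int_\varepsilon^T\mu_{kl}\frac{(\chi^N_k)^2}{\bar x_k}\dd s\Big)+o(1)\]
in $\PP^\circ$-probability. Stochastic integrals converge jointly with their integrands and integrators when the latter are martingales bounded in $L^2$ \cite[Thm.\ 2.2]{KP}. So this expression converges to the corresponding part of (\ref{ell}).

It remains to let $\varepsilon\downarrow0$. The function $\varrho_k$ is nondecreasing, so the fluid flows into and out of phase $k$ up to time $t$ are at most $C\varrho_k(t)$. Moreover, $U_k$ vanishes unless $(\Lambda\bs\pi)_k>0$, in which case $\varrho_k(t)\ge ct$. Thus $\E^\circ\chi_k(t)^2\le C\varrho_k(t)$, and the integrals in (\ref{ell}) converge at $0$.

\section*{Appendix C}

We prove the claims of Step 3 in Section 6.2. The derivative of $\bs\Theta_{bn}$ with respect to a jump position is $\bs\phi^\delta((o+\tau)/K)\otimes(\bs e_i-\bs e_{i'})$. In the basis of $V$ given by ${\mathcal E}$, the Jacobian matrix is block diagonal. Each diagonal block is within $o(1)$ of a Vandermonde matrix whose nodes are at least $1/(2m+2)$ apart. The Jacobian is thus uniformly invertible, and its derivatives are $O(1/K)$. For large $N$ the map is therefore a diffeomorphism of the unit cube onto its image, and its inverse has bounded derivatives.

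The density $p_0$ is $C^1$ on $\R$, and $\int|p_0'/p_0|^4p_0<\infty$. Hence $p_{bn}$ is $C^1$, and $\int|\nabla\log p_{bn}|^4p_{bn}\le C$. Given $\cR$, the terms of $\bs\vartheta_b$ are independent and centered, so $\|\bs\vartheta_b\|_4\le C$. The bound $\|\bar{\bs v}_b\|_4\le C$ follows from (\ref{mom}).

On a good block, let $p$ be the density of $\bar{\bs v}_b$ given $\cG_b$. Integration by parts gives $\E[\nabla\psi(\bs v_b)|\cR]=\E[\psi(\bs v_b)\bs\vartheta_b|\cR]$ for test functions $\psi$. Since $\cG_b\subset\cR$,
\begin{equation}\label{sc}
\E[\bs\vartheta_b\,|\,\cG_b,\bs v_b]=-(\nabla p/p)(\bar{\bs v}_b).
\end{equation}
Split the groups into two nearly equal halves. By the same argument, the contribution of each half to $\bs v_b$ has, given $\cR$, a density whose gradient is bounded in $L^1$. A convolution of two such densities is bounded in the Sobolev space $W^{2,1}$. Shifts and mixtures preserve this bound, so $\|p\|_{W^{2,1}}\le C$.

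Next apply the conditional central limit theorem of Section 3 to one block, with $K$ in the role of $\nu$. Approximate $\bs\phi^\delta$ by step functions, using (\ref{mom}). It follows that the law of $\bs v_b-\E[\bs v_b|\cO^+]$ given $\cO^+$ converges weakly, in probability, to the centered Gaussian law with covariance $\Omega$. Here $\cO^+$ is generated by $S$ on the block and by $J$ at its ends; the centering is justified by the $L^4$-bound. The block is good with probability tending to $1$. So passing from $\cO^+$ to $\cG_b$ changes the conditional law by $o(1)$ in probability, and the conditional mean by $o(1)$ in $L^2$.

A tight family of densities that is bounded in $W^{2,1}$ is relatively compact in $W^{1,1}$. This follows from the Kolmogorov--Riesz theorem and the inequality $\|\nabla f\|_1^2\le C\|f\|_1\|\nabla^2f\|_1$. Arguing along almost surely convergent subsequences, we see that the Gaussian limit has a density $\varphi$, so that $\Omega$ is invertible, and that $\|p-\varphi\|_{W^{1,1}}\to0$ in probability. Since $\nabla\varphi(\bs y)=-\Omega^{-1}\bs y\,\varphi(\bs y)$,
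\[\int|\nabla p+\Omega^{-1}\bs y\,p|\,\dd\bs y\le\|\nabla p-\nabla\varphi\|_1+C\Big(\|p-\varphi\|_1\int|\bs y|^2(p+\varphi)\dd\bs y\Big)^{1/2}\to0\]
in probability. Together with (\ref{sc}) and the $L^4$-bounds, this proves (\ref{score}).

Finally, $\phi_0\equiv1$. The leading component of $\bar{\bs v}_b$ is therefore $K^{-1/2}\bs H_b$, in the notation of Section 3 with $k=K$, up to a centered block functional that is $o(1)$ in $L^2$. By (\ref{mix}),
\[\eta^N=\nu^{-1/2}\sum_b\bs h((b-1)\delta)\tr\bs H_b+o(1)\quad\mbox{in }L^2.\]
The $\bs H_b$ are orthogonal, with $\E|\bs H_b|^2\le CK$, so we may approximate $\bs h$ by step functions. Then (\ref{block}) gives (\ref{etaN}).

\end{document}
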